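# The Resolution Limit for Detecting Short Local Anomalies in Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A local anomaly alters a random field on one small window whose position among $T$ sites is unknown. When the nominal field is non-stationary and must be learned from $n$ samples, empirical probabilities stop at $1/n$, while the search over positions requires $1/T$. We determine how much of this gap the Markov property closes. The setting is discrete data on a known graph of bounded degree, windows of bounded size, and any nominal law that is a positive Markov random field or a limit of such fields. The answer is the value of a linear program, which we call the resolved surprise. A single detector controls false alarms at every $n$ and detects an anomaly once its resolved surprise exceeds $\log T$ by a constant. If the nominal field away from the window is unrestricted, no detector can guarantee more, up to constant factors in $n$ and $T$. We solve the program, up to an additive constant, for chordal windows with any nominal law and for arbitrary windows with bounded interactions. This yields exact detection boundaries for one or many mean shifts in discretized Gaussian noise. The boundaries need not be monotone in the signal strength. With $n=\sqrt T$, detection of a shift of $\sqrt{2r\log T}$ on five consecutive sites can be guaranteed if $1/5<r<1/3$, and cannot be guaranteed if $r>1/3$.

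## 1 Introduction

A day of network traffic, a video segment, or a snapshot of a sensor network is one data sample with many sites. An outage or an intrusion changes a few adjacent sites and leaves the others alone. Nominal behavior differs from site to site, so it has to be learned from $n$ earlier samples. Often $n$ is much smaller than the number $T$ of sites.

Saligrama and Zhao [1] modeled this situation by a Markov random field that is changed only inside a window. They pointed out a resolution problem: an empirical p-value at one location cannot fall below about $1/n$, so a Bonferroni correction needs $n$ of order $T$. Their remedy is to pool local statistics into one composite score and rank it among the training samples. Such a rank controls false alarms with $n$ independent of $T$. It remains to ask which anomalies can then be detected, since the optimality results of [1] let $n\to\infty$ with $T$ fixed.

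We answer this question for discrete data and windows of bounded size. The guarantee we seek is local: the power at a window should depend on the nominal law of that window, and not on the rest of the field. A detector that knows the nominal law succeeds when the surprise $-\log P(x)$ of the anomalous pattern $x$ exceeds $\log T$. With $n$ samples, the surprise must be replaced by its smallest value over all Markov laws that agree with $P$ down to probability $1/n$. We prove that this criterion is necessary and sufficient, up to constant factors in $n$ and $T$, for every window law and every anomaly law. In particular, a pattern of nominal probability zero needs of order $T^{1/\kappa}$ samples, where $\kappa\ge1$ comes from a linear program.

The criterion has an unexpected consequence. A moderate anomaly is made of pieces common enough to appear in the training data, and the Markov property multiplies their probabilities. An extreme anomaly is not. It could be a single nominal excursion of probability just below $1/n$, and when $T\gg n$ such excursions may occur somewhere in every test sample. So an anomaly can be too strong to be detected with a guarantee.

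The floor $1/(n+1)$ is well studied for conformal p-values [2, 3], and has recently been examined for localizing defects in images [4]. Vovk [5] shows that using independence of the samples, in place of exchangeability, improves conformal e-values by at most a constant factor. These works do not use Markov structure within a sample. Scan statistics are well understood when the null law is known [6], or unknown but the same at all independent sites [7]. Rank methods allow the null law to vary across independent repeated measurements of each unit [8]. The boundary for many sparse anomalies under a known null is due to Ingster [9] and Donoho and Jin [10]. We know of no earlier result that determines the exponent of $n$ for bounded windows in an unknown non-stationary Markov field.

Several of our tools are classical. The identities we extrapolate with are the binomial relations of log-linear models [11, 12]. Measuring difficulty by the worst law that the data cannot exclude follows Donoho and Liu [13]. The second moment argument is of the kind used in [6, 9], and Lemma 11 is an instance of Edmonds' min-max theory for submodular functions [14].

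Sec. 2 describes the model and Sec. 3 states the characterization. Sec. 4 gives the detector. Sec. 5 solves the linear program and derives detection boundaries, and Sec. 6 works out examples. Proofs are in the appendix.

## 2 Local Anomaly Model

Let $G$ be a graph of maximum degree $\Delta$ on a set $V$ of $T$ sites. Each site takes values in an alphabet $A$ of size $k\ge 2$. We search a family $\mathcal W$ of $J$ windows, each a set of at most $s$ sites, and we put $M=k^s$. A *pattern* on $W$ is an element of $A^W$. The boundary $\partial W$ consists of the sites outside $W$ with a neighbor in $W$. Cliques include single sites and the empty set.

For a graph $H$, let $\mathcal L(H)$ be the linear space of functions
$$\varphi(y)=\sum_{C\text{ clique of }H}\theta_C(y_C).$$
Let $\mathcal G(H)$ be the closure of the set of probability distributions proportional to $e^{-\varphi}$ with $\varphi\in\mathcal L(H)$. By the Hammersley–Clifford theorem [15], this is the closure of the strictly positive Markov random fields on $H$. It contains every law that factorizes over cliques, with zeros allowed. On a path it contains every Markov chain.

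**Definition 1.** We observe training samples $X^1,\dots,X^n$ and an independent test sample $Y$.

**(1) Markov assumption.** The training samples are independent with an unknown law $f\in\mathcal G(G)$. Under the null hypothesis $Y\sim f$.

**(2) Mask assumption.** Under an anomaly at $W\in\mathcal W$, the values of $Y$ outside $W$ have their nominal joint law.

Under $f$, the law of the pattern on $W$ given the rest of the field depends only on the boundary pattern $\xi$. We write it $f(\cdot\mid\xi)$. It belongs to $\mathcal G(H)$, where $H$ is the graph induced on $W$. We say that $W$ *has law $P$* if $f(\cdot\mid\xi)=P$ for every $\xi$ of positive probability.

The scope of the model is as follows.

**(a) Window size.** We treat $s$ as bounded. Our constants depend on $s$ and $k$ and can be large.

**(b) Regularity.** We assume no stationarity, no mixing, and no lower bound on probabilities. The impossibility results rely on non-stationarity.

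**(c) Zeros.** Markov fields that are not limits of positive ones are outside our false alarm guarantee.

**(d) Real values.** Real-valued data appear only in Theorem 8, under a Lipschitz condition.

## 3 Problem Formulation and Optimal Characterization

A detector has *level* $\alpha$ if its false alarm probability, over the training and test samples, is at most $\alpha$ for every $f\in\mathcal G(G)$.

Fix a graph $H$ on at most $s$ vertices, a law $P\in\mathcal G(H)$, and an arbitrary law $Q$ on its patterns. Suppose that $\mathcal W$ contains $m$ disjoint windows $W_1,\dots,W_m$ that induce copies of $H$. An anomaly replaces the pattern on one of them by an independent draw from $Q$. The *guaranteed power* of a detector is the infimum of its detection probability over all $j$ and all $f\in\mathcal G(G)$ under which $W_j$ has law $P$. Let $\mathrm{Pow}_n$ be the supremum of the guaranteed power over level $\alpha$ detectors. These detectors may depend on $P$ and $Q$.

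Write $u(y)=-\log P(y)\in[0,\infty]$ for the *surprise* of a pattern. An oracle that knows $f$ can flag any window whose pattern has conditional probability at most $\alpha/(JM)$. It has level $\alpha$, and it detects $x$ when $u(x)\ge\log(JM/\alpha)$. The next quantity takes the place of $u(x)$ when $f$ must be learned.

**Definition 2.** Given a real number $g$, call a pattern $y$ *visible* if $u(y)<g$ and *hidden* otherwise. The *resolved surprise* of $x$ is
$$\rho_g(x)=\min\big\{\varphi(x):\ \varphi\in\mathcal L(H),\ \ \varphi(y)=u(y)\text{ for visible }y,\ \ \varphi(y)\ge g\text{ for hidden }y\big\}.\tag{1}$$

We will take $g\approx\log n$. The dual of (1) has a useful meaning. Call a vector $\lambda$ an *identity for $x$* if
$$\varphi(x)=\sum_y\lambda_y\varphi(y)\quad\text{for all }\varphi\in\mathcal L(H).$$
An identity writes the probability of $x$ as a product of powers of other probabilities. On a path with three sites, for example, $P(a,b,c)=P(a,b,c')P(a',b,c)/P(a',b,c')$.

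**Lemma 1.** *The minimum in (1) is attained. It is nondecreasing in $g$ and satisfies $\min(u(x),g)\le\rho_g(x)\le u(x)$. Moreover,*
$$\rho_g(x)=\max\Big\{\sum_y\lambda_y\min(u(y),g):\ \lambda\text{ an identity for }x,\ \ \lambda_y\ge0\text{ for hidden }y\Big\}.\tag{2}$$
*There is an integer $\ell_0=\ell_0(s,k)$ such that the maximum is always attained with $\|\lambda\|_1\le\ell_0$.*

Thus hidden patterns may appear in the numerator of the product, but not in the denominator. We write $\rho^\ell_g(x)$ for the maximum in (2) restricted to $\|\lambda\|_1\le\ell$. Our main result is the following.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$, and suppose that $T/c_0\le m\le J\le c_0T$. There is a constant $C$, depending only on $s,k,\Delta,c_0,\alpha,\delta$, such that for all $n\ge1$ and all $T$, $P$ and $Q$,*
$$Q\big(\rho_{\log n-C}\ge\log T+C\big)-3\delta\ \le\ \mathrm{Pow}_n\ \le\ Q\big(\rho_{\log n+C}\ge\log T-C\big)+\alpha+5\delta .$$
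*The lower bound is attained by one detector that does not depend on $P$ or $Q$.*

### 3.1 Limits for Arbitrary Detectors

The upper bound does not come from one unlucky window. It also holds for the Bayesian criterion of [1], in which the location of the anomaly is uniformly random.

**Theorem 3.** *Let $n\ge1$, $\delta\in(0,1/2]$ and $g=\log(nM/\delta)$. Put*
$$p^*=\alpha+5\delta+Q\big(\rho_g>\log(\delta^4m/3)\big).$$
*Every level $\alpha$ detector has guaranteed power at most $p^*$. There is also an $f\in\mathcal G(G)$ under which at least $(1-\delta)m$ of the windows $W_j$ have law $P$, and the detector's power, averaged over all $m$ windows, is at most $p^*$.*

This applies to every composite score calibrated by ranks. It does not exclude better power when the whole field is known to be benign, for instance Gaussian everywhere as in Theorem 6 of [1].

## 4 Composite Scores based on Identities

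The detector is an empirical version of (2). It has one parameter, an integer $\ell\ge1$. Put $\Gamma=3M(\ell+1)^\ell$.

**Algorithm.**

**(Input)** Training samples $X^1,\dots,X^n$, test sample $Y$, level $\alpha$.

**(Step 1)** For each window $W$, keep the training samples whose boundary pattern equals $\xi=Y_{\partial W}$. Let $N$ be their number, and let $N_y$ count those with pattern $y$ on $W$. Set $\hat u(y)=\log\frac{N+1}{N_y+1}$.

**(Step 2)** Compute $S_W(Y_W)$, where
$$S_W(x)=\max\Big\{\sum_y\lambda_y\hat u(y):\ \lambda\text{ an identity for }x,\ \ \|\lambda\|_1\le\ell,\ \ \lambda_y\ge0\text{ if }N_y<\ell\Big\}.$$

**(Step 3)** Declare an anomaly if $\max_WS_W(Y_W)\ge\log(\Gamma MJ/\alpha)$.

For fixed $s$ and $k$, Step 2 is a linear program of bounded size.

**Theorem 4.** *(i) For every $f\in\mathcal G(G)$, every $n$, every window $W$ and every pattern $x$,*
$$\mathbb E\big[f(x\mid\xi)\,e^{S_W(x)}\big]\le\Gamma.\tag{3}$$
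*Consequently the detector has level $\alpha$.*

*(ii) Let $\delta\in(0,1/2]$ and $K=\max\{2\ell,\,8\log(2M/\delta)\}$. Suppose that $g=\log\big(\delta n/(2Kk^{\Delta s})\big)$ is positive. Under any anomaly at $W$, with probability at least $1-3\delta$,*
$$S_W(x)\ge\rho^\ell_g(x)-\ell\log4\quad\text{for all }x,$$
*where $\rho^\ell_g$ is computed for the law $f(\cdot\mid\xi)$.*

Part (i) holds at any level $\alpha$, including levels below $1/(n+1)$. Part (ii) allows the law of the window to depend on its boundary in any way.

## 5 Theoretical Properties of the Resolved Surprise

Since $\rho_g\ge\min(u,g)$, order $T$ samples always suffice to match the oracle's condition on $u(x)$ up to an additive constant. How many fewer suffice depends on the pattern.

**Corollary 5.** *In the setting of Theorem 2, fix $P$ and let $Q$ be the point mass at a pattern $x$ with $P(x)=0$. There is a number $\kappa\ge1$ with $\rho_g(x)=\kappa g+O(1)$ for $g\ge0$. For some $C'$ not depending on $T$, we have $\mathrm{Pow}_n\ge1-3\delta$ if $n\ge C'T^{1/\kappa}$, and $\mathrm{Pow}_n\le\alpha+5\delta$ if $n\le T^{1/\kappa}/C'$.*

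We next solve (1) in two cases. The first covers intervals in Markov chains of any order, and trees. The maximal cliques of a chordal graph can be ordered as $C_1,\dots,C_p$ so that each separator $B_j=C_j\cap\bigcup_{i<j}C_i$ with $j\ge2$ lies in an earlier clique. Put $B_1=\emptyset$, and let $u(x_C)$ be the surprise of $x_C$ under the marginal of $P$.

**Theorem 6.** *Let $H$ be chordal, $P\in\mathcal G(H)$ and $g>0$. Define*
$$\varphi^*(x)=\sum_{j=1}^p\big[\min(u(x_{C_j}),g)-\min(u(x_{B_j}),g)\big].$$
*Then $\varphi^*(x)-s\log(4M)\le\rho_g(x)\le\varphi^*(x)$.*

The second case allows any graph and any marginals, but bounded interactions. Let $W$ be the vertex set of $H$. For nonnegative weights $\sigma=(\sigma_v)_{v\in W}$, write $\sigma(U)=\sum_{v\in U}\sigma_v$. A *cover* is a family $\mathcal U$ of subsets of $W$ such that every clique lies in some member. For $g>0$ define
$$F(\sigma,g)=\sigma(W)-\min_{\text{covers }\mathcal U}\ \sum_{U\in\mathcal U}\big(\sigma(U)-g\big)_+ .\tag{4}$$
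Each member of the cover forfeits the part of its surprise that exceeds $g$. The function $F$ is homogeneous of degree one, Lipschitz in $\sigma$, and $2^s$-Lipschitz in $g$.

**Theorem 7.** *Let $P\in\mathcal G(H)$. Suppose that $|u(y)-\sum_v\sigma_v(y_v)|\le b$ for all $y$, where each $\sigma_v:A\to[0,\infty)$ has minimum zero. Fix $x$, put $\sigma_v=\sigma_v(x_v)$, and let $g>b+1$. With $\ell=8^s$ and $c=2\cdot8^s(b+1)$,*
$$F(\sigma,g)-c\ \le\ \rho^\ell_g(x)\ \le\ \rho_g(x)\ \le\ F(\sigma,g)+c .$$
*The upper bound is achieved by a feasible $\varphi$ in (1) with $\varphi\le u$ everywhere.*

These constants do not depend on $k$, so we may let the alphabet grow and treat Gaussian noise. For a vector $a$, let $a^2$ denote the vector of its squared entries.

**Theorem 8.** *Fix $H$, $s$, $\Delta$, $\alpha$, $\gamma>0$ and $a\in\mathbb R^W$. Let $T\to\infty$ with $m\asymp J\asymp T$ and $n=T^{\gamma+o(1)}$. Take $A=\{i\in\mathbb Z:|i|\le\log T\}$ and $\mu=a\sqrt{2\log T}$. Under both $P$ and $Q$ let the sites be independent, with probabilities proportional to $e^{-i^2/2}$ and to $e^{-(i-\mu_v)^2/2}$ respectively. Then*
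$$\mathrm{Pow}_n\to1\ \text{ if }F(a^2,\gamma)>1,\qquad \limsup\mathrm{Pow}_n\le\alpha\ \text{ if }F(a^2,\gamma)<1 .$$
*The same holds for real values in $[-\log T,\log T]$, with $P$ and $Q$ the corresponding truncated normal laws. In that case the nominal class consists of the densities proportional to $\exp(-\sum_C\theta_C)$ with every $\theta_C$ $(\log T)^2$-Lipschitz in the sup norm.*

### 5.1 Multiple Anomalies and Multiple Comparisons

When many windows are anomalous, no single one needs to be significant. This is the regime of Higher Criticism [10], and the same function $F$ governs it.

Take the discrete setting of Theorem 8, and suppose that no edge joins two of the windows $W_1,\dots,W_m$. An *instance* is a law $f\in\mathcal G(G)$ together with a set $I$ of at least $m/2$ of these windows, each having law $P$. Under the alternative, each window in $I$ is independently replaced by a draw from $Q$ with probability $\epsilon=T^{-\beta}$, where $1/2<\beta<1$. With $d(z)=\|z-a\|_2^2$, define
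$$\Psi=\sup_{z\in\mathbb R^W}\min\big\{1-\beta-d(z),\ \ 1-2\beta-2d(z)+F(z^2,\gamma)\big\}.$$

**Theorem 9.** *There is a level $\alpha$ detector, not depending on $a$ or $\beta$, whose power tends to one uniformly over instances whenever $\Psi>0$. If $\Psi<0$, every level $\alpha$ detector has power at most $\alpha+o(1)$ on some instance.*

For single-site windows, $F(z^2,\gamma)=\min(z^2,\gamma)$. When $\gamma\ge1$ this recovers the boundary of [9, 10]. When $\gamma<2\beta-1$, no signal strength suffices.

## 6 Examples

**Time series.** Let $H$ be a path with at least two sites, and let $P(x)=0$. Call a value or an adjacent pair *impossible* if its marginal probability is zero. Theorem 6 gives
$$\kappa=\#\{\text{impossible adjacent pairs in }x\}-\#\{\text{impossible values at interior sites of }x\}.$$
An anomaly that joins possible values by $j$ impossible transitions needs of order $T^{1/j}$ samples. An anomaly made entirely of impossible values has $\kappa=1$. It needs of order $T$ samples whatever its fixed length, which is the Bonferroni requirement.

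**Rare values on a graph.** Suppose $\sigma_v\ge g$ on a set $D$ and $\sigma_v=0$ elsewhere. Then
$$F(\sigma,g)=g\cdot\#\{\text{connected components of }D\}.\tag{5}$$
Only the number of separate clusters counts. Their size and severity do not.

**Flat shifts.** Let $H$ be a path or a square patch of the grid $\mathbb Z^2$, with $s\ge3$ sites and $h$ edges. If $\sigma_v=r$ at every site, then
$$F(\sigma,g)=\max\big\{\min(sr,g),\ \ sr-h(2r-g)_+\big\}.\tag{6}$$
Consider a shift of $\sqrt{2r\log T}$ in Theorem 8. The oracle succeeds for every $r>1/s$, and so does our detector if $\gamma>1$. If $\gamma<1$, detection can be guaranteed when
$$\frac1s<r<\frac{h\gamma-1}{2h-s},$$
and it cannot be guaranteed when $r$ is below the left bound or above the right one. The interval is nonempty exactly when $\gamma>2/s$. For five consecutive sites and $\gamma=1/2$, it is $1/5<r<1/3$.

## 7 Appendix

We use two lemmas. For the first, record the data at one window as its test pattern followed by its $n$ training patterns, and put $\nu_1=Q\otimes P^n$.

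**Lemma 10.** *Let $\Pi$ be a finitely supported distribution on strictly positive laws in $\mathcal G(H)$. Put $\nu_\Pi=\int R^{n+1}\,\Pi(dR)$ and $L=d\nu_1/d\nu_\Pi$. For $\delta\in(0,1/2]$ let*
$$p_0=\alpha+\delta+\nu_1(L>\delta^4m).$$
*Every level $\alpha$ detector has guaranteed power at most $p_0$. There is also an $f$ under which at least $(1-\delta)m$ windows have law $P$ and the detector's average power is at most $p_0+3\delta$.*

*Proof.* Let $\eta=\delta^2$, and draw $f$ at random as follows. Independently for each $j$, window $W_j$ is *clean* with probability $1-\eta$ and receives the law $P$. Otherwise it receives a law drawn from $\Pi$. The windows are independent under $f$, and the remaining sites are independent and uniform. Then $f\in\mathcal G(G)$.

Under the null, the data at the windows are independent with law $\nu_0=(1-\eta)P^{n+1}+\eta\nu_\Pi$, and the detector rejects with probability at most $\alpha$. If $W_j$ is clean and anomalous, its data have law $\nu_1$ and the other windows are unchanged.

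Let $L_j$ be the value of $(d\nu_1/d\nu_0)\,\mathbb 1\{L\le\delta^4m\}$ at window $j$, and let $\bar L=m^{-1}\sum_jL_j$. Under the null, the $L_j$ are independent, have mean at most one, and are bounded by $\delta^4m/\eta=\delta^2m$. Hence $\mathrm{Var}(\bar L)\le\delta^2$. Let $\pi$ be the indicator of rejection. The power at a uniformly chosen window, given that it is clean, is at most
$$\nu_1(L>\delta^4m)+\mathbb E_0[\pi\bar L]\le\nu_1(L>\delta^4m)+\alpha+\mathbb E_0|\bar L-\mathbb E_0\bar L|\le p_0 .$$
This bounds the guaranteed power.

The power averaged over all windows has mean at most $p_0+\eta$. By Markov's inequality, with probability at least $1-\delta$ there are at least $(1-\delta)m$ clean windows. Some such $f$ therefore has average power at most $(p_0+\eta)/(1-\delta)$. This is at most $p_0+3\delta$ when $p_0\le1$, and otherwise there is nothing to prove. ∎

The proof uses only that independent products of window laws are nominal. It therefore applies to the real-valued class of Theorem 8 as well.

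For the second lemma, fix $\sigma$ and $g>0$. Call a clique *heavy* if $\sigma(C)>g$ and *light* otherwise. A *packing* is a family of weights $w_C\ge0$ on cliques such that
$$w(U):=\sum_{C\subseteq U}w_C\le(\sigma(U)-g)_+\quad\text{for all }U\subseteq W.$$
Light cliques have weight zero in any packing.

**Lemma 11.** *The maximum of $w(W)$ over packings is $\sigma(W)-F(\sigma,g)$. There are distinct sets $U_1,\dots,U_p$ with $\sigma(U_i)>g$ such that each heavy clique lies in exactly one of them, and $\sum_i(\sigma(U_i)-g)$ equals this maximum.*

*Proof.* For any packing and any cover, $w(W)\le\sum_{U\in\mathcal U}w(U)\le\sum_{U\in\mathcal U}(\sigma(U)-g)_+$.

Take a maximum packing. Call $U$ *tight* if $w(U)=\sigma(U)-g>0$. Every heavy clique lies in a tight set, since otherwise its weight could be increased. If tight sets $U$ and $U'$ share a heavy clique, then $\sigma(U\cap U')>g$. It follows that
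$$w(U\cup U')\ge w(U)+w(U')-w(U\cap U')\ge\sigma(U\cup U')-g,$$
so their union is tight. Hence each heavy clique lies in exactly one of the maximal tight sets $U_1,\dots,U_p$, and $w(W)=\sum_i(\sigma(U_i)-g)$. These sets, together with the light cliques, form a cover of the same cost. ∎

## 8 Proof of Lemma 1

Put $c(y)=\min(u(y),g)$. The program (1) is feasible exactly when $c$ lies in the cone
$$\{\varphi-z:\ \varphi\in\mathcal L(H),\ z\ge0,\ z=0\text{ on visible patterns}\}.$$
This cone is polyhedral, hence closed. Take strictly positive $P_i\in\mathcal G(H)$ converging to $P$, with surprises $u_i\in\mathcal L(H)$. The vector equal to $u_i$ on the patterns visible for $P$, and to $\min(u_i,g)$ elsewhere, lies in the cone and converges to $c$. So (1) is feasible. Its objective is at least $c(x)$, so the minimum is attained, and (2) is linear programming duality.

A function feasible at level $g'>g$ is feasible at level $g$, which gives monotonicity. If $u(x)<\infty$, then $\rho_{g'}(x)=u(x)$ for $g'>u(x)$. Hence $\rho_g(x)\le u(x)$.

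The polyhedron in (2) depends only on $H$, $x$ and the set of visible patterns. For given $s$ and $k$, only finitely many such polyhedra occur. Choose one point in each minimal face of each of them. A linear objective that is bounded above attains its maximum at a chosen point. Any integer bounding the norms of these points serves as $\ell_0$. ∎

## 9 Proof of Theorem 3

For each $x$, let $\varphi_x$ attain the minimum in (1), and put $P_x=e^{-\varphi_x}/Z_x$. This is a strictly positive member of $\mathcal G(H)$. The normalizing constant satisfies $Z_x\le1+Me^{-g}=1+\delta/n$, so $Z_x^{n+1}\le e^{2\delta}<3$.

Let $\Pi$ be the law of $P_x$ when $x\sim Q$. Suppose the test pattern is $x$ and the training patterns $y_1,\dots,y_n$ are all visible. Keeping only the term of $\nu_\Pi$ indexed by $x$ gives
$$L\le\frac{Q(x)\prod_iP(y_i)}{Q(x)P_x(x)\prod_iP_x(y_i)}=Z_x^{n+1}e^{\rho_g(x)}\le3e^{\rho_g(x)} .$$
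Under $\nu_1$, some training pattern is hidden with probability at most $nMe^{-g}=\delta$. Therefore
$$\nu_1(L>\delta^4m)\le\delta+Q\big(\rho_g>\log(\delta^4m/3)\big),$$
and Lemma 10 completes the proof. ∎

## 10 Proof of Theorem 4

**(i)** The left side of (3) is a polynomial in $f$, so we may assume that $f$ is strictly positive. Condition on $\xi$ and $N$, and put $P=f(\cdot\mid\xi)$. Its surprise $u$ lies in $\mathcal L(H)$, and each $N_y$ is binomial with parameters $N$ and $P(y)$. Define
$$R=\max_y\max\Big\{1,\ \frac{(N+1)P(y)}{N_y+1},\ \frac{N_y+1}{(N+1)P(y)}\mathbb 1\{N_y\ge\ell\}\Big\}.$$
For any $\lambda$ allowed in Step 2, we have $u(x)=\sum_y\lambda_yu(y)$, and $\lambda_y<0$ only if $N_y\ge\ell$. Hence
$$\sum_y\lambda_y\hat u(y)-u(x)=\sum_y\lambda_y\log\frac{(N+1)P(y)}{N_y+1}\le\ell\log R .$$
It follows that $P(x)e^{S_W(x)}\le R^\ell$.

Let $B$ be binomial with parameters $N$ and $q>0$. Shifting the index in the binomial sum gives
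$$\mathbb E\,\frac1{(B+1)\cdots(B+\ell)}\le\frac1{q^\ell(N+1)\cdots(N+\ell)} .$$
Since $(B+1)\cdots(B+\ell)\le\ell!\,(B+1)^\ell$, we get $\mathbb E\big[((N+1)q/(B+1))^\ell\big]\le\ell!$.

For $B\ge\ell$ we have $(B+1)^\ell\le(\ell+1)^\ell B(B-1)\cdots(B-\ell+1)$. The falling factorial has mean at most $(Nq)^\ell$. So the $\ell$-th moment of the last term in $R$ is at most $(\ell+1)^\ell$.

Summing over $y$ gives $\mathbb ER^\ell\le M\big(1+\ell!+(\ell+1)^\ell\big)\le\Gamma$, which proves (3). Under the null, summing (3) over $x$ gives $\mathbb Ee^{S_W(Y_W)}\le\Gamma M$. Markov's inequality and a union bound over the windows give the level.

**(ii)** By the mask assumption, $\xi$ has its nominal law, and it takes at most $k^{\Delta s}$ values. With probability at least $1-\delta$, its nominal probability is therefore at least $\delta k^{-\Delta s}$. In that case $N$ has mean at least $2Ke^g$. By the Chernoff bound, $N\ge Ke^g$ except with probability $e^{-K/4}\le\delta$.

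Condition on such $\xi$ and $N$. Put $P=f(\cdot\mid\xi)$ and $K'=Ne^{-g}\ge K$. A visible pattern has $NP(y)>K'$. By Chernoff bounds, except with probability $2Me^{-K/8}\le\delta$,
$$N_y\le2\max(NP(y),K')\ \text{ for all }y,\qquad N_y\ge NP(y)/2\ge\ell\ \text{ for visible }y .$$
On this event, $\hat u(y)\ge\min(u(y),g)-\log3$ for all $y$, and $\hat u(y)\le u(y)+\log4$ for visible $y$. An identity attaining $\rho^\ell_g(x)$ is negative only on visible patterns, so it is allowed in Step 2. Its value there is at least $\rho^\ell_g(x)-\ell\log4$. ∎

## 11 Proof of Theorem 2 and Corollary 5

The upper bound in Theorem 2 follows from Theorem 3 and monotonicity in $g$. The lower bound follows in the same way from Theorem 4 with $\ell=\ell_0$. If the value of $g$ in Theorem 4 is not positive, then $\rho_g=g\le0$ and the lower bound is trivial.

For Corollary 5, take $g$ larger than every finite surprise of $P$. The visible patterns are then exactly the support of $P$. In (2) we may restrict $\lambda$ to a compact set $\Lambda$ that does not depend on $g$, and the objective equals
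$$g\sum_{y:P(y)=0}\lambda_y+O(1).$$
Let $\kappa$ be the maximum of this sum over $\Lambda$. The unit vector at $x$ lies in $\Lambda$, so $\kappa\ge1$. Now apply Theorem 2. ∎

## 12 Proof of Theorem 6

We use the following standard facts about chordal graphs [15]. There are at most $s$ maximal cliques. Any of them can be placed first, and the multiset of separators does not depend on the ordering. Every measure $\mu=e^{-\varphi}$ with $\varphi\in\mathcal L(H)$ satisfies
$$\mu(y)=\mu(y_{C_1})\prod_{j\ge2}\frac{\mu(y_{C_j})}{\mu(y_{B_j})}.\tag{7}$$
By continuity, $P$ satisfies (7) wherever its clique marginals are positive.

We first check that $\varphi^*$ is feasible in (1). It lies in $\mathcal L(H)$, and each of its $p$ terms is nonnegative. If $u(y_{C_j})<g$ for all $j$, nothing is truncated, and $\varphi^*(y)=u(y)$ by (7). Otherwise $y$ is hidden. Placing first a clique with $u(y_{C_j})\ge g$ then shows that $\varphi^*(y)\ge g$. Hence $\rho_g(x)\le\varphi^*(x)$.

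Now let $\varphi$ be any feasible function, and put $\mu=e^{-\varphi}$ and $t=e^{-g}$. The measures $\mu$ and $P$ agree on visible patterns, and both give each hidden pattern mass at most $t$. So they differ by at most $Mt$ on any event. In particular, $\mu(x_C)\le2M\max(P(x_C),t)$. We claim that each factor of (7) at $y=x$ is at most
$$4M\,\frac{\max(P(x_{C_j}),t)}{\max(P(x_{B_j}),t)} .$$
This is immediate for $j=1$. For $j\ge2$ with $P(x_{B_j})\ge2Mt$, use $\mu(x_{B_j})\ge P(x_{B_j})/2$. In the remaining case the factor is at most one, while the claimed bound is at least one. Multiplying gives $e^{-\varphi(x)}\le(4M)^se^{-\varphi^*(x)}$. ∎

## 13 Proof of Theorem 7

**Upper bound.** Take a maximum packing $w$ at level $g+b$. Put $U_y=\{v:y_v=x_v\}$, and define
$$\varphi(y)=u(y)-w(U_y)=u(y)-\sum_Cw_C\mathbb 1\{y_C=x_C\}.$$
The hypothesis makes $P$ strictly positive, so $\varphi\in\mathcal L(H)$. Also $\varphi\le u$.

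If $w(U_y)=0$, then $\varphi(y)=u(y)$ and the constraint at $y$ holds. If $w(U_y)>0$, then
$$u(y)>\varphi(y)\ge\big(\sigma(U_y)-b\big)-\big(\sigma(U_y)-g-b\big)=g .$$
So $y$ is hidden and the constraint again holds. By Lemma 11,
$$\rho_g(x)\le\varphi(x)\le\sigma(W)+b-w(W)=F(\sigma,g+b)+b\le F(\sigma,g)+c .$$

**Lower bound.** Apply Lemma 11 at level $g'=g-b-1$ to obtain $U_1,\dots,U_p$, with $p\le2^s$. Let $m_C$ count the sets $U_i$ that contain $C$. Choose $o_v\in A$ with $\sigma_v(o_v)=0$. Let $x^D$ be the pattern equal to $x$ on $D$ and to $o$ elsewhere.

For $\varphi\in\mathcal L(H)$, the Möbius coefficients
$$\theta_C(\varphi)=\sum_{D\subseteq C}(-1)^{|C\setminus D|}\varphi(x^D)$$
vanish unless $C$ is a clique, and $\varphi(x^U)=\sum_{C\subseteq U}\theta_C(\varphi)$. Since $m_C=1$ for heavy cliques,
$$\varphi(x)=\sum_{i=1}^p\varphi(x^{U_i})+\sum_{C\text{ light}}(1-m_C)\,\theta_C(\varphi).\tag{8}$$
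This is an identity for $x$. The absolute values of its coefficients sum to at most $2^s+2^s3^s\le8^s$. Negative coefficients occur only at patterns $x^D$ with $D$ inside a light clique. For these, $u(x^D)\le g'+b<g$, so they are visible. Thus (8) is allowed in the definition of $\rho^\ell_g(x)$.

We now evaluate (2) at this identity. We have $\min(u(x^{U_i}),g)\ge g'-b$. For $D$ inside a light clique, $\min(u(x^D),g)$ is within $b$ of $\sigma(D)$. The Möbius coefficients of $D\mapsto\sigma(D)$ are $\sigma_v$ on single sites and zero elsewhere, and heavy single sites have $m_v=1$. Therefore
$$\rho^\ell_g(x)\ge pg'+\sum_v(1-m_v)\sigma_v-8^sb=\sigma(W)-\sum_i(\sigma(U_i)-g')-8^sb .$$
The right side equals $F(\sigma,g')-8^sb$, which is at least $F(\sigma,g)-c$. ∎

## 14 Proof of Theorem 8

**Discrete values.** Take $\ell=8^s$ and $\delta=1/\log T$. Both $k$ and $M$ are polylogarithmic in $T$. So the values of $g$ in Theorems 3 and 4 are $(\gamma+o(1))\log T$, and the thresholds there are $(1+o(1))\log T$.

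Theorem 7 applies with $\sigma_v(i)=i^2/2$ and $b=s$. Under $Q$, we have $\sigma_v(Y_v)/\log T\to a_v^2$ in probability. Hence $\rho_g(Y_W)/\log T$ and $\rho^\ell_g(Y_W)/\log T$ both converge in probability to $F(a^2,\gamma)$. Theorems 3 and 4 give the two claims.

**Real values, detection.** Divide the range into $k=\lceil2(\log T)^3\rceil$ equal cells, and run the detector on the quantized data. At most $c_1=s2^\Delta$ cliques meet a window. Each of their potentials varies by at most one over a product of cells. So, given the exact values outside the window, the surprise of the quantized pattern is within $2c_1$ of a member of $\mathcal L(H)$ that depends only on the quantized boundary. By averaging, the same holds given the quantized boundary alone.

The proof of Theorem 4(i) used the Markov property only through the equation $u(x)=\sum_y\lambda_yu(y)$. This now holds with error at most $2c_1(\ell+1)$, and raising the threshold by that constant preserves the level. The proof of Theorem 4(ii) is unchanged. The quantized law $P$ satisfies the hypothesis of Theorem 7 with $b=O(\log\log T)$, where $\sigma_v$ is half the squared distance from zero to the cell. The discrete argument now applies.

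**Real values, impossibility.** Choose $\gamma'>\gamma$ with $F(a^2,\gamma')<1$. Let $w$ be a maximum packing for the weights $a^2\log T$ at level $\gamma'\log T$. Put $t=(\log T)^{1/4}$. Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-t,t]$ and to zero outside $[-t-1,t+1]$. Define the density
$$P'(y)=Z^{-1}P(y)\exp\Big(\sum_Cw_C\prod_{v\in C}\chi(y_v-\mu_v)\Big).$$
Its potentials are $O(\log T)$-Lipschitz, so it is nominal for large $T$.

Under $P$, the probability that $|y_v-\mu_v|\le t+1$ for all $v\in U$ is at most $T^{-a^2(U)+o(1)}$. The packing constraints then give
$$Z\le1+\sum_{U:w(U)>0}T^{-a^2(U)+o(1)}e^{w(U)}\le1+T^{-\gamma'+o(1)} .$$
Thus $Z^{n+1}\le1+o(1)$. Also $P'\ge P/Z$ everywhere.

The event $\|y-\mu\|_\infty\le t$ has $Q$-probability tending to one. On it, $P'(y)\ge T^{-F(a^2,\gamma')-o(1)}$ by Lemma 11, while the density of $Q$ is bounded. Let $\Pi$ be the point mass at $P'$. Then $L\le T^{F(a^2,\gamma')+o(1)}$ with $\nu_1$-probability tending to one. Lemma 10 with $\delta=1/\log T$ completes the proof. ∎

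## 15 Proof of Theorem 9

**The detector.** Split the training samples into two halves. Compute the scores $S_j(x)=S_{W_j}(x)$ from the first half, with $\ell=8^s$. Let $N'_j$ count the samples in the second half whose boundary at $W_j$ equals the test boundary $\xi_j$. Let $\hat P_j(x)$ be the frequency of $x$ among them. For each pattern $x$ and each integer $0\le t\le2\log T$, put
$$\Sigma_{x,t}=\sum_{j:\ S_j(x)\ge t,\ N'_j\ge1}\big(\mathbb 1\{Y_{W_j}=x\}-\hat P_j(x)\big).$$
Declare an anomaly if some $\Sigma_{x,t}$ is at least
$$\tau_t=\big(2m\Gamma e^{-t}M(2\log T+1)/\alpha\big)^{1/2}.$$

**Level.** Condition on the first half and on all values outside the windows. This determines which terms occur in the sum. No edge joins two windows, so the terms are conditionally independent. Under the null they have mean zero and variance at most $2f(x\mid\xi_j)$. By (3), $\mathbb E\Sigma_{x,t}^2\le2m\Gamma e^{-t}$. Chebyshev's inequality and a union bound give level $\alpha$.

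**Power.** Suppose $\Psi>0$. Choose $z$ at which both terms in the definition of $\Psi$ are positive, and write $d=d(z)$ and $F=F(z^2,\gamma)$. Then $F>2\beta-1+2d>0$. Choose $\eta>0$ so small that $F'=\min(F,2)-\eta$ is positive and $2(1-\beta-d)>1-F'$. Let $t=\lfloor F'\log T\rfloor$, and let $x$ be an integer pattern nearest to $z\sqrt{2\log T}$.

We have $Q(x)=T^{-d+o(1)}$ and $P(x)=T^{-\|z\|^2+o(1)}$. Since $\|z\|^2\ge F>2d$, it follows that $P(x)=o(Q(x))$.

Apply Theorems 4(ii) and 7 with $\delta=1/\log T$. The first step in the proof of Theorem 4(ii) also bounds the probability that $N'_j=0$. So each window in $I$ occurs in $\Sigma_{x,t}$ with probability $1-o(1)$, uniformly over instances. By Markov's inequality, at least $m/4$ of them occur with probability tending to one.

On that event, the conditional mean of $\Sigma_{x,t}$ is at least
$$\epsilon\big(Q(x)-P(x)\big)m/4=T^{1-\beta-d+o(1)} .$$
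The conditional variance has expectation at most
$$2m\Gamma e^{-t}+m\epsilon Q(x)=T^{1-F'+o(1)}+T^{1-\beta-d+o(1)} .$$
Also $\tau_t=T^{(1-F')/2+o(1)}$. The mean exceeds both $\tau_t$ and the square root of this variance bound by a power of $T$. Hence the power tends to one.

**Impossibility.** Suppose $\Psi<0$, and let $g=\log(nM)$. For each $x$, take the feasible function $\varphi_x\le u$ from Theorem 7, and put $P_x=e^{-\varphi_x}/Z_x$. Then $Z_x\le1+1/n$, and $P_x\ge P/Z_x$ everywhere. Let $\Pi$ be the law of $P_x$ for a uniformly chosen pattern $x$.

Draw $f$ as in Lemma 10, now with $\eta=1/\log T$, and let $I$ be the set of clean windows. The data at the windows are independent. Their law is $\nu_0$ under the null, and under the alternative it is
$$\nu_\epsilon=\nu_0+\epsilon(1-\eta)(\nu_1-P^{n+1}).$$
Put $L'=d\nu_1/d\nu_0$. When the test pattern is $x$, for any training patterns,
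$$L'\le\eta^{-1}MZ_x^{n+1}Q(x)e^{\varphi_x(x)}\le4\eta^{-1}MQ(x)e^{\varphi_x(x)} .$$

The function $\zeta=d\nu_\epsilon/d\nu_0-1$ satisfies $-\epsilon\le\zeta\le\epsilon L'$. We also have $(\sqrt{1+\zeta}-1)^2\le\min(\zeta^2,|\zeta|)$. So the squared Hellinger distance between $\nu_\epsilon$ and $\nu_0$ is at most
$$\epsilon^2+\mathbb E_{\nu_1}\min(\epsilon^2L',\epsilon).$$
Write $z=x/\sqrt{2\log T}$. Uniformly in $x$, we have $Q(x)=O(T^{-d(z)})$ and $e^{\varphi_x(x)}\le T^{F(z^2,\gamma)+o(1)}$. There are $T^{o(1)}$ patterns. Hence $m$ times the squared Hellinger distance is at most
$$O(T^{1-2\beta})+T^{\Psi+o(1)}\to0 .$$
The two product laws are therefore $o(1)$ apart in total variation, and the power averaged over the draw of $f$ is at most $\alpha+o(1)$. Since $|I|\ge m/2$ with probability tending to one, some instance has power at most $\alpha+o(1)$. ∎

## 16 Proof of Equations (5) and (6)

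By Lemma 11, it suffices to give a cover and a packing of equal value.

For (5), take each component of $D$ together with its neighbors, and add the cliques that avoid $D$. This cover has cost $\sigma(W)-g\cdot\#\{\text{components of }D\}$. For the packing, put weight $\sigma_v-g$ on each site of $D$ and weight $g$ on each edge of a spanning forest of $D$. A set $U$ that meets $D$ then has weight at most $\sigma(U)-g$, and the total weight equals the cost of the cover.

For (6), note that $H$ is connected and has no triangles. If $2r\le g$, the cliques form a cover of cost zero, so $F=sr$. If $r\ge g$, then $F=g$ by (5). This agrees with (6) because $h\ge s-1$.

Now let $r<g<2r$. Put $t=2r-g$ and $t_0=r(s-2)/(h-1)$. Let $h(U)$ be the number of edges inside $U$. We claim that
$$t_0\,(h(U)-1)\le r\,(|U|-2)\quad\text{whenever }|U|\ge2.\tag{9}$$
For a path, and for $|U|\le3$, this follows from $h(U)\le|U|-1$ and $t_0\le r$. In a square patch, a set of $j$ sites meets at least $2\sqrt j$ rows and columns in total. So it spans at most $2j-2\sqrt j$ edges, with equality for the whole patch. The ratio $(2j-2\sqrt j-1)/(j-2)$ increases for $j\ge4$, which proves (9).

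For $|U|\ge2$, the packing constraint reads $w(U)\le t+r(|U|-2)$. If $t\le t_0$, weight $t$ on every edge is a packing by (9). It matches the cover by edges, so $F=sr-ht\ge g$. If $t>t_0$, put weight $t_0$ on every edge and add $t-t_0$ to one edge. By (9) this is a packing, and its total is $sr-g$. It matches the cover $\{W\}$, so $F=g>sr-ht$. ∎

## References

[1] V. Saligrama and M. Zhao, "Local anomaly detection," CISE Technical Report 2011-IR-0014, Boston University, 2011. Also in *AISTATS*, 2012.

[2] S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia, "Testing for outliers with conformal p-values," *The Annals of Statistics*, vol. 51, 2023.

[3] D. Mary and E. Roquain, "Semi-supervised multiple testing," *Electronic Journal of Statistics*, vol. 16, 2022.

[4] S. Khazem, "EXCEED: Distribution-free false discovery control for anomaly localization from nominal images only," arXiv:2612.43145, 2026.

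[5] V. Vovk, "Inductive randomness predictors: beyond conformal," arXiv:2503.02803, 2025.

[6] E. Arias-Castro, E. J. Candès, and A. Durand, "Detection of an anomalous cluster in a network," *The Annals of Statistics*, vol. 39, 2011.

[7] E. Arias-Castro, R. M. Castro, E. Tánczos, and M. Wang, "Distribution-free detection of structured anomalies: permutation and rank-based scans," *Journal of the American Statistical Association*, vol. 113, 2018.

[8] I. V. Stoepker, R. M. Castro, and E. Arias-Castro, "Sparse anomaly detection across referentials: a rank-based higher criticism approach," arXiv:2312.04924, 2023.

[9] Yu. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Mathematical Methods of Statistics*, vol. 6, 1997.

[10] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *The Annals of Statistics*, vol. 32, 2004.

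[11] P. Diaconis and B. Sturmfels, "Algebraic algorithms for sampling from conditional distributions," *The Annals of Statistics*, vol. 26, 1998.

[12] D. Geiger, C. Meek, and B. Sturmfels, "On the toric algebra of graphical models," *The Annals of Statistics*, vol. 34, 2006.

[13] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *The Annals of Statistics*, vol. 19, 1991.

[14] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[15] S. L. Lauritzen, *Graphical Models*. Oxford University Press, 1996.
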